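# On Rewriting Epistemic Logic Programs under Uniform Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Epistemic Logic Programs (ELPs) are uniformly equivalent if they have the same world views for every set of input facts. In Answer Set Programming, uniform equivalence is characterized by UE-models. As a consequence, a program can be turned into any uniformly equivalent one by inserting and deleting one rule at a time. Faber, Morak, and Woltran suspected that ELPs admit no comparable characterization. We confirm this for all characterizations by preferred models, and show that stepwise rewriting itself is incomplete. We work with ground ELPs with nested negation under the Shen–Eiter semantics. For every $k$, there are two uniformly equivalent ELPs of size polynomial in $k$ such that every chain of uniformly equivalent programs between them has a step that both deletes and inserts more than $k$ rules. Deciding whether a chain without such a step exists, over the given atoms and epistemic literals, is EXPSPACE-complete, and a shortest one can be doubly exponentially long. All results hold for both world views and candidate world views. The lower bounds allow new atoms and epistemic literals in intermediate programs, provided that no atoms are hidden by projection.

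## 1 Introduction

Epistemic Logic Programs (ELPs) (Gelfond 1991; Shen and Eiter 2016) allow the rules of an answer set program to refer to all of its answer sets at once. The epistemic negation $\mathbf{not}\,a$ says that $a$ fails in some answer set. The operators $\mathbf{K}a$ ("$a$ is known") and $\mathbf{M}a$ ("$a$ is possible") are defined from it. A collection of answer sets that reproduces the epistemic assumptions used to compute it is a *candidate world view* (CWV). The candidates that know the least are the *world views* (WVs).

A program that serves as a module receives its input as facts. Two such programs are *uniformly equivalent* if they agree on every set of facts (Sagiv 1988). For Answer Set Programming (ASP), Eiter and Fink (2003) characterized this notion by UE-models. A main use of equivalence is program simplification, where one repeatedly removes, adds, or replaces a rule without changing the meaning of the program (Brass and Dix 1997; Eiter et al. 2004; Lin and Chen 2007). UE-models guarantee that nothing is lost by working in small steps. If $\Pi_1$ and $\Pi_2$ are uniformly equivalent, one can insert the rules of $\Pi_2$ one by one and then delete the remaining rules of $\Pi_1$. The same route is open for strong equivalence of ELPs, which has its own model-theoretic characterization (Faber et al. 2019a).

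With module optimization in mind, Faber, Morak, and Woltran (2019b) carried uniform equivalence over to ELPs. They showed that its WV and CWV versions differ, and that the latter is $\Pi^P_3$-complete. Their characterization, the UE-function, tabulates the views for all inputs. They suspected that nothing in the style of UE-models exists, and offered their complexity result as evidence. There is in fact an obstacle that is independent of complexity.

**Example 1.** Consider the following programs, both over the epistemic literals $\mathbf{not}\,p$ and $\mathbf{not}\,\neg p$:
$$\Pi_1=\{\,p\gets \mathbf{not}\,p,\ \mathbf{M}p\,\},\qquad \Pi_2=\{\,p\gets \mathbf{K}p;\ \ \bot\gets\neg\mathbf{M}p\,\}.$$
Checking the four epistemic guesses shows that neither program has a CWV. Once the fact $p$ is added, each has the single CWV $\{\{p\}\}$. So they are uniformly equivalent in both senses. However, $\Pi_1\cup\Pi_2$ has the world view $\{\{p\}\}$ without any input.

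The example blocks the route through the union, but it leaves room for other routes. The question for module optimization is whether some collection of bounded rewriting steps can always transform an ELP into a given uniformly equivalent one. We show that no such collection exists.

**Contributions.** Our results concern ground ELPs with nested negation under the semantics of Shen and Eiter (2016), and hold for both WVs and CWVs. A rewriting step has *width* at most $k$ if it deletes at most $k$ rules *or* inserts at most $k$ rules. It must preserve uniform equivalence, without projection, but may use arbitrary side conditions.

- Uniform equivalence of ELPs has no characterization by preferred models, the form that UE-models take (Corollary 7).
- For every $k$, steps of width at most $k$ are incomplete, even if they may introduce new atoms and epistemic literals. The equivalence class of a program of size polynomial in $n$ and $k$ can split into $2^{2^n}$ mutually unreachable parts (Theorem 13). The reason is that an equivalence class can mirror the solution space of an exponentially large propositional formula (Theorem 11 and Lemma 12).
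- For every fixed $k$, reachability by steps of width at most $k$ over the given atoms and epistemic literals is EXPSPACE-complete (Theorem 14). When rewriting is possible, it can require doubly exponentially many steps and exponentially large intermediate programs (Theorem 15).

To our knowledge, later work on equivalence and complexity of ELPs (e.g., Morak 2019; Eiter et al. 2024) has not addressed this question. Closest in spirit is Liberatore (2008). He showed that a redundant circumscriptive theory always has a single redundant clause, while this can fail in default logic. We also use ideas from combinatorial reconfiguration, where connectivity of solution spaces is often PSPACE-complete (Hearn and Demaine 2005; Gopalan et al. 2009). In particular, our simulation of a Turing machine by single-letter changes adapts an idea of Wrochna (2018).

**Organization.** Section 2 fixes notation. Section 3 defines derivations, embeds formulas into equivalence classes, and proves incompleteness. Section 4 determines the complexity of rewriting, and Section 5 concludes.

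## 2 Preliminaries

**Answer Set Programming (ASP).** A rule $r$ has a head $H(r)$, which is a disjunction of atoms, and a body consisting of expressions $a$, $\neg a$, and $\neg\neg a$. We write $\bot$ for an empty head and $B^+(r)$ for the set of unnegated body atoms. An interpretation is a set of atoms. The GL-reduct of a program w.r.t. an interpretation $Y$ consists of the rules $H(r)\gets B^+(r)$ for those $r$ whose negated body elements are true in $Y$. The set $Y$ is an *answer set* if it is a minimal model of this reduct (Lifschitz et al. 1999). We write $AS(\Pi)$ for the set of answer sets, and identify a set of atoms with the corresponding facts.

**Uniform Equivalence for Logic Programs.** An *SE-model* of $\Pi$ is a pair $(X,Y)$ with $X\subseteq Y$ such that both sets satisfy the GL-reduct of $\Pi$ w.r.t. $Y$ (Turner 2003). It is a *UE-model* if no SE-model $(X',Y)$ has $X\subsetneq X'\subsetneq Y$. Two finite programs over the same atoms have the same answer sets under every set of added facts iff they have the same UE-models (Eiter and Fink 2003).

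**Epistemic Logic Programs.** An *epistemic literal* has the form $\mathbf{not}\,\ell$, where $\ell$ is $a$ or $\neg a$. An ELP is a triple $\Pi=(\mathcal A,\mathcal E,\mathcal R)$ of finite sets of atoms, epistemic literals, and rules. In addition to the expressions above, rule bodies may contain $\xi$ and $\neg\xi$ for $\xi\in\mathcal E$. Thus every logic program with nested negation is an ELP; our constructions do use double negation. Heads and bodies are treated as sets. We write $\mathbf Ka$ for $\neg\mathbf{not}\,a$ and $\mathbf Ma$ for $\mathbf{not}\,\neg a$. The pair $(\mathcal A,\mathcal E)$ is the *domain* of $\Pi$. It is *full* if $\mathcal E$ contains all epistemic literals over $\mathcal A$.

A *guess* is a set $\Phi\subseteq\mathcal E$. The epistemic reduct $\Pi^\Phi$ is obtained by replacing $\mathbf{not}\,\ell$ with $\top$ if it belongs to $\Phi$, and with $\neg\ell$ otherwise. Triple negation is read as single negation.

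**Definition 2** (Shen and Eiter 2016). A nonempty set $\mathcal M=AS(\Pi^\Phi)$ is a *CWV* of $\Pi$ if $\Phi$ consists of exactly those $\mathbf{not}\,\ell\in\mathcal E$ for which $\ell$ is false in some member of $\mathcal M$. It is a *WV* if no CWV has a strictly larger guess.

**Definition 3** (Faber et al. 2019b). For $W\in\{\mathrm{WV},\mathrm{CWV}\}$, two ELPs $\Pi_1,\Pi_2$ are *uniformly $W$-equivalent* if $\Pi_1\cup D$ and $\Pi_2\cup D$ have the same $W$s for every set $D$ of facts.

Each program is evaluated over its own domain. Facts outside that domain are simply added to all answer sets. Over a common domain, uniform CWV-equivalence implies uniform WV-equivalence.

It will be convenient to apply both reducts at once. A *situation* is a triple $s=(K,Y,P)$ of sets of atoms with $K\subseteq Y\subseteq P$. Every body element other than an atom is called a *test*, and is evaluated in $s$ as follows:

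- $\mathbf Ka$, $\neg\neg a$, and $\mathbf Ma$ hold iff $a\in K$, $a\in Y$, and $a\in P$, respectively;
- $\mathbf{not}\,a$, $\neg a$, and $\neg\mathbf Ma$ hold iff $a\notin K$, $a\notin Y$, and $a\notin P$, respectively.

Over a full domain, every conjunction of such membership conditions can thus be written as a list of tests. Let $\Pi^s$ consist of the rules $H(r)\gets B^+(r)$ for those $r\in\mathcal R$ whose tests all hold in $s$. For $K\subseteq P$, put
$$\Phi(K,P)=\{\mathbf{not}\,a\in\mathcal E\mid a\notin K\}\cup\{\mathbf{not}\,\neg a\in\mathcal E\mid a\in P\},$$
$$AS_\Pi(K,P,D)=AS\big((\Pi\cup D)^{\Phi(K,P)}\big).$$
The *type* of a nonempty set $\mathcal M$ of interpretations is the pair $(\bigcap\mathcal M,\bigcup\mathcal M)$.

**Lemma 4.** Let $\Pi$ be an ELP.

(a) $Y\in AS_\Pi(K,P,D)$ iff $Y$ is a minimal model of $\Pi^s\cup D$, where $s=(K\cap Y,\,Y,\,P\cup Y)$.

(b) If $Y\in AS_\Pi(K,P,D)$ and $D\subseteq D'\subseteq Y$, then $Y\in AS_\Pi(K,P,D')$.

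(c) A set $\mathcal M$ of type $(K,P)$ is a CWV of $\Pi\cup D$ iff $\mathcal M=AS_\Pi(K,P,D)$.

(d) If $\mathcal E$ contains all epistemic literals over $P\cup P'$, then $\Phi(K,P)\subseteq\Phi(K',P')$ iff $K'\subseteq K$ and $P\subseteq P'$.

*Proof.* Under $\Phi(K,P)$, the literal $\mathbf{not}\,a$ becomes $\top$ if $a\notin K$, and $\neg a$ otherwise. The result is true in $Y$ iff $a\notin K\cap Y$. Likewise, $\mathbf Ma$ becomes $\top$ or $\neg\neg a$, and the result is true in $Y$ iff $a\in P\cup Y$. Neither these literals nor their negations contribute to a positive body. Hence $\Pi^s$ is the GL-reduct of $\Pi^{\Phi(K,P)}$ w.r.t. $Y$, which gives (a). Adding facts from a minimal model keeps it minimal, which gives (b). For (c), the guess that Definition 2 associates with $\mathcal M$ is $\Phi(K,P)$. Statement (d) is immediate from the definition of $\Phi(K,P)$. ∎

## 3 Rewriting under Uniform Equivalence

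We begin by making stepwise rewriting precise.

**Definition 5.** A *$W$-derivation* from $\Pi$ to $\Pi'$ is a sequence $\Pi=\Pi_0,\dots,\Pi_t=\Pi'$ of ELPs, each of which is uniformly $W$-equivalent to $\Pi$ and has a domain containing that of $\Pi$. If $\mathcal R_i$ is the rule set of $\Pi_i$, the *width* of the step from $\Pi_i$ to $\Pi_{i+1}$ is
$$\min\big(|\mathcal R_i\setminus\mathcal R_{i+1}|,\ |\mathcal R_{i+1}\setminus\mathcal R_i|\big).$$
The width of a derivation is the largest width of its steps. A derivation is *elementary* if the domain never changes and each step inserts or deletes a single rule.

This notion is deliberately generous. Inserting any number of rules has width 0, and so does deleting any number of rules. Replacing one rule by arbitrarily many, as in unfolding or shifting, has width at most 1. There is no limit on the length of rules or on the effort needed to justify a step.

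Say that an equivalence notion is *characterized by preferred models* if, for each domain, there are a finite partially ordered set $\Omega$ and sets $\mathit{Mod}(r)\subseteq\Omega$, one for each rule $r$, with the following property. Two programs are equivalent iff their sets $\mathit{Mod}(\mathcal R)=\bigcap_{r\in\mathcal R}\mathit{Mod}(r)$ have the same maximal elements. UE-models are an instance: order the pairs $(X,Y)$ by $(X,Y)<(X',Y)$ iff $X\subsetneq X'\subsetneq Y$. By taking disjoint unions, the definition also covers the use of a separate ordered set of models for each epistemic guess.

The next observation is standard; cf. Eiter and Fink (2003) and Liberatore (2008).

**Proposition 6.** Suppose that an equivalence notion is characterized by preferred models, and that $\mathcal R_1$ and $\mathcal R_2$ are equivalent. Then every $\mathcal R$ with $\mathcal R_1\subseteq\mathcal R\subseteq\mathcal R_1\cup\mathcal R_2$ is equivalent to both. In particular, $\mathcal R_1$ can be turned into $\mathcal R_2$ by equivalence-preserving insertions and deletions of single rules.

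*Proof.* Let $\mathcal X$ be the common set of maximal elements. Then $\mathcal X\subseteq\mathit{Mod}(\mathcal R)\subseteq\mathit{Mod}(\mathcal R_1)$, and every element of $\mathit{Mod}(\mathcal R_1)$ is below or equal to an element of $\mathcal X$. So $\mathcal X$ is also the set of maximal elements of $\mathit{Mod}(\mathcal R)$. Applying this to both programs gives a path through $\mathcal R_1\cup\mathcal R_2$. ∎

Together with Example 1, this yields the following.

**Corollary 7.** Neither uniform WV-equivalence nor uniform CWV-equivalence of ELPs is characterized by preferred models.

To rule out all derivations of bounded width, we examine why Example 1 works. A guess can fail because a required answer set is missing, or because an additional answer set contradicts it. Uniform equivalence records that a guess fails, but not why. We use the first kind of failure to express that two answer sets are *not both* present, and the second to express that *at least one* of several answer sets is present. Every program in the equivalence class must then embody a solution of a propositional formula.

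The construction uses two special atoms. The fact $d$ is the input at which the choice of a solution matters. The atom $f$ serves to exclude unintended answer sets.

**Definition 8.** Let $F$ be a CNF formula, and let $\mathcal A$ be a set of atoms containing $d$ and $f$. A *layout* of $F$ consists of pairwise distinct sets $J$ with $\{d\}\subsetneq J\subsetneq\mathcal A\setminus\{f\}$, called *cores*. There is a core $J_x$ for each variable $x$, a core $J_c$ for each clause $c$, and any number of further cores, called *guards*. In addition, each variable $x$ has two sets $Y_x,Y_{\bar x}$ with intersection $J_x$ and union $\mathcal A$. Writing $J_\lambda$ for the core of the variable of a literal $\lambda$, we require:

(L1) If one core is a proper subset of another, then the first is a variable core and the second is a clause core.

(L2) $Y_\lambda\cap J_c=J_\lambda$ iff $\lambda\in c$.

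Two literals $\lambda,\mu$ are *separated* if some guard $G$ satisfies $Y_\lambda\cap Y_\mu\subseteq G\subseteq J_\lambda\cup J_\mu$. A *solution* is a set of literals that meets every clause and contains no complementary pair.

Guards will prevent a single rule from affecting two separated literals. To each core $J$ we assign a set $\mathcal V(J)$ of type $(J,\mathcal A)$:
$$\mathcal V(J_x)=\{Y_x,Y_{\bar x}\},\qquad \mathcal V(J_c)=\{J_c,\mathcal A\},\qquad \mathcal V(G)=\{G,\ G\cup\{f\},\ \mathcal A\setminus\{f\}\}.$$
We distinguish the following kinds of situations:

- $(K,Y,P)$ is *outer* if $f\in K$ or $f\notin P$.
- $(J,Y,\mathcal A)$ is *listed* if $J$ is a core and $Y\in\mathcal V(J)$. In particular, $s_\lambda=(J_\lambda,Y_\lambda,\mathcal A)$ is listed.
- A listed situation is *permanent* if $J$ is a clause core, or if $J$ is a guard and $Y\ne J$.

A *program for* a solution $\tau$ has the full domain over $\mathcal A$ and consists of the following rules, where $T$ stands for a list of tests:

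1. $a\gets\neg\neg a,\ \mathbf{not}\,a$, for each $a\in\mathcal A$;
2. $f\gets\mathbf Kf$;
3. $b\gets a,\ \mathbf Ka,\ \mathbf Kb,\ \mathbf{not}\,f,\ \mathbf Mf$, for all $a\in\mathcal A\setminus\{d\}$ and $b\in\mathcal A$;
4. constraints $\bot\gets T$ that together apply in exactly the situations that are neither outer nor listed;
5. rules $e\gets T$ that select the permanent situations;
6. rules $e\gets d,T$ that select the situations $s_\lambda$ with $\lambda\in\tau$.

A rule *applies* in a situation if its tests hold there. A set of rules *selects* a set $S$ of listed situations if two conditions hold. First, among the outer and listed situations, some rule of the set applies exactly in those of $S$. Second, whenever one of the rules applies in $(J,Y,\mathcal A)\in S$, its head $e$ lies in $J\setminus\{d\}$. One rule per situation always suffices for items 4–6. Later we will use far fewer.

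For $D\subseteq K$, say that $D$ *enables* $s=(K,Y,P)$ if $Y$ is a minimal model of $\Pi^s\cup D$.

**Lemma 9.** In a program for $\tau$, a set $D\subseteq K$ enables $s=(K,Y,P)$ iff one of the following holds:

- $s$ is outer and $K\setminus\{f\}\subseteq D$;
- $s$ is listed and $D\not\subseteq\{d\}$;
- $s$ is permanent;
- $s=s_\lambda$ with $\lambda\in\tau$, and $D=\{d\}$.

*Proof.* If $s$ is neither outer nor listed, a constraint makes $\Pi^s$ inconsistent. Otherwise $\Pi^s$ is a definite program with all heads in $Y$, and rules 1 supply the facts $Y\setminus K$. So $D$ enables $s$ iff all of $K$ is derived. In an outer situation, only rule 2 can contribute, and it supplies $f$ when $f\in K$. In a listed situation, rules 3 derive all of $K$ from any atom of the nonempty set $K\setminus\{d\}$. Such an atom must come from $D$, from a rule 5, or from a rule 6 together with the fact $d$. ∎

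**Lemma 10.** Let $\Pi$ be a program for a solution $\tau$.

(a) For a core $J$, the set $\mathcal V(J)$ is a WV of $\Pi\cup D$ in each of these cases:
- $D=J$;
- $J$ is a clause core and $D=\emptyset$;
- $J$ is a variable core or a guard, and $D=\{a\}$ with $a\in J\setminus\{d\}$.

(b) For a guard $G$, the set $\mathcal V(G)\setminus\{G\}$ is a WV of $\Pi\cup\{d\}$.

(c) If $J\subseteq\mathcal A\setminus\{f\}$ is not a core, then $\Pi\cup J$ has WVs of the types $(J\cup\{f\},\mathcal A)$ and $(J,\mathcal A\setminus\{f\})$.

(d) $\Pi\cup\{d\}$ has no CWV of a type $(K,\mathcal A)$ with $K$ contained in a variable core or a clause core.

(e) All programs for solutions of $F$ are uniformly CWV-equivalent, and hence uniformly WV-equivalent.

*Proof.* Every CWV of $\Pi\cup D$ has a type $(K,P)$ with $D\subseteq K$, and $D$ enables $(K,Y,P)$ for each of its members $Y$. In particular, if $f\notin K$ and $P=\mathcal A$, then $K$ is a core.

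(a), (b) In each case, $D$ enables no situation $(J',Y,\mathcal A)$ with $D\subseteq J'\subsetneq J$. For $D=J$ there is no such $J'$. If $J$ is a clause core, the only smaller cores are variable cores, whose situations are not enabled by $\emptyset$. In the remaining cases, (L1) leaves no smaller core. By Lemma 4(a), $AS_\Pi(J,\mathcal A,D)$ therefore consists of the members of $\mathcal V(J)$ whose situations $D$ enables. By Lemma 9 this is the stated set, which has type $(J,\mathcal A)$ and so is a CWV. A CWV with a larger guess would have a type $(J',\mathcal A)$ with $D\subseteq J'\subsetneq J$, which we have excluded.

(c) No situation $(J,Y,\mathcal A)$ is enabled. By Lemmas 4(a) and 9, $AS_\Pi(J\cup\{f\},\mathcal A,J)$ consists of all sets between $J\cup\{f\}$ and $\mathcal A$. Likewise, $AS_\Pi(J,\mathcal A\setminus\{f\},J)$ consists of all sets between $J$ and $\mathcal A\setminus\{f\}$. Both are CWVs. A CWV with a larger guess would have type $(J,\mathcal A)$, which is impossible.

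(d) The set $K$ would be a core, and by (L1) a variable core or a clause core. If $K=J_x$, then $AS_\Pi(K,\mathcal A,\{d\})$ has at most one member, because $\tau$ contains at most one of $x,\bar x$. So it does not have type $(K,\mathcal A)$. If $K=J_c$, choose $\lambda\in c\cap\tau$. By (L2), $Y_\lambda\in AS_\Pi(K,\mathcal A,\{d\})$, but $Y_\lambda$ does not contain $K$.

(e) Let $D\subseteq K$. By Lemma 9, $AS_\Pi(K,P,D)$ can depend on the choice of program only if $D=\{d\}$ and $K$ contains a variable core. Such a pair $(K,P)$ is never the type of a CWV. Indeed, $\{d\}$ enables no outer situation with first component $K$. So $P=\mathcal A$ and $K$ would be a core. By (L1) it would be a variable core or a clause core, contradicting (d). ∎

We now turn to arbitrary members of this equivalence class. Fix a program $\Pi$ for a solution. Call an ELP $\Pi'$ a *variant* if its domain contains that of $\Pi$, and $\Pi'\cup D$ and $\Pi\cup D$ have the same WVs for all $D\subseteq\mathcal A$. Every program in a WV-derivation from $\Pi$ is a variant. The same holds for CWV-derivations, because by Lemma 4(d) the guesses of the common CWVs are ordered in the same way in both domains. For a variant $\Pi'$, define
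$$\tau(\Pi')=\{\lambda\mid Y_\lambda\in AS_{\Pi'}(J_\lambda,\mathcal A,\{d\})\}.$$
By Lemma 9, $\tau(\Pi')=\tau$ whenever $\Pi'$ is a program for $\tau$.

**Theorem 11.** Let $\Pi'$ and $\Pi''$ be variants.

(a) $\tau(\Pi')$ is a solution of $F$.

(b) If $\Lambda\subseteq\tau(\Pi'')\setminus\tau(\Pi')$ is a set of pairwise separated literals, then $\Pi''$ has at least $|\Lambda|$ rules that are not in $\Pi'$.

*Proof.* By Lemma 4(c), whenever Lemma 10 provides a WV of type $(K,P)$ for the facts $D$, this WV equals $AS_{\Pi'}(K,P,D)$. The same holds for $\Pi''$. We use this throughout.

*Claim.* Let $d\in K\subseteq\mathcal A\setminus\{f\}$ and $Y\in AS_{\Pi'}(K,\mathcal A,\{d\})$. Then $J=K\cap Y$ is a core and $Y\in\mathcal V(J)$.

A priori, $Y$ may contain atoms outside $\mathcal A$. By Lemma 4(a) and (b), we have $Y\in AS_{\Pi'}(K',P',J)$ whenever $K'\cap Y=J$ and $P'\cup Y=\mathcal A\cup Y$. If $J$ is a core, take $(K',P')=(J,\mathcal A)$; then $Y\in\mathcal V(J)$ by Lemma 10(a). Suppose that $J$ is not a core. If $f\notin Y$, take $(J\cup\{f\},\mathcal A)$. By Lemma 10(c), $Y$ then belongs to a WV all of whose members contain $f$, a contradiction. If $f\in Y$, take $(J,\mathcal A\setminus\{f\})$. Then $Y$ belongs to a WV none of whose members contains $f$, again a contradiction. This proves the claim.

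(a) For a variable core or clause core $J$, we have
$$AS_{\Pi'}(J,\mathcal A,\{d\})\neq\mathcal V(J).\tag{$*$}$$
Otherwise $\mathcal V(J)$ would be a CWV of $\Pi'\cup\{d\}$, and its guess would be contained in that of a WV. This WV is also a WV of $\Pi\cup\{d\}$. By Lemma 4(d), its type is $(K,\mathcal A)$ with $K\subseteq J$, contradicting Lemma 10(d).

For a variable $x$, the claim and (L1) give $AS_{\Pi'}(J_x,\mathcal A,\{d\})\subseteq\{Y_x,Y_{\bar x}\}$. By $(*)$, $\tau(\Pi')$ does not contain both $x$ and $\bar x$.

For a clause $c$, Lemmas 10(a) and 4(b) give $\mathcal V(J_c)\subseteq AS_{\Pi'}(J_c,\mathcal A,\{d\})$. By $(*)$, the right-hand side has a further member $Y$. By the claim and (L1), $Y=Y_\lambda$ for a literal $\lambda$ with $Y_\lambda\cap J_c=J_\lambda$. So $\lambda\in c$ by (L2). Both $(J_c,\mathcal A)$ and $(J_\lambda,\mathcal A)$ give $Y$ the situation $s_\lambda$, and hence $\lambda\in\tau(\Pi')$.

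(b) Say that $X$ *violates* a rule $r$ in a situation $s$ if $r$ applies in $s$, $B^+(r)\subseteq X$, and $H(r)\cap X=\emptyset$.

Let $\lambda\in\Lambda$. By Lemma 10(a), $Y_\lambda$ is a minimal model of $(\Pi')^{s_\lambda}\cup\{a\}$ for every $a\in J_\lambda\setminus\{d\}$. It is also a model of $(\Pi')^{s_\lambda}\cup\{d\}$, but not a minimal one. So $(\Pi')^{s_\lambda}$ has a model $X_\lambda\subsetneq Y_\lambda$ with
$$X_\lambda\cap J_\lambda=\{d\}.$$
Since $\lambda\in\tau(\Pi'')$, the set $X_\lambda$ violates some rule $r_\lambda$ of $\Pi''$ in $s_\lambda$. This rule is not in $\Pi'$. It remains to show that the rules $r_\lambda$ are pairwise distinct.

Suppose that $r_\lambda=r_\mu=r$, where $\lambda$ and $\mu$ are separated by the guard $G$, and put $s_G=(G,G,\mathcal A)$. By Lemma 10(a) and (b), $G$ is a minimal model of $(\Pi'')^{s_G}\cup\{a\}$ for each $a\in G\setminus\{d\}$, but not of $(\Pi'')^{s_G}\cup\{d\}$. It follows that $\{d\}$ is a model of $(\Pi'')^{s_G}$.

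On the other hand, violating $r$ is a conjunction of conditions that each concern a single atom, namely its membership in the four sets $X,K,Y,P$. Each atom has the same four memberships in $(\{d\},s_G)$ as in $(X_\lambda,s_\lambda)$ or in $(X_\mu,s_\mu)$:

- The atom $d$ belongs to all four sets in each case.
- An atom of $G\setminus\{d\}$ lies in $J_\lambda$ or in $J_\mu$. In the corresponding pair, it belongs to $K,Y,P$ but not to $X$.
- An atom of $\mathcal A\setminus G$ is missing from $Y_\lambda$ or from $Y_\mu$. In the corresponding pair, it belongs only to $P$.
- An atom outside $\mathcal A$ belongs to none of the sets.

Hence $\{d\}$ violates $r$ in $s_G$, a contradiction. ∎

Next we lay out a formula that is exponentially larger than its programs. A *word system* consists of an alphabet $\Sigma$ with at least two letters, a set $\Gamma\subseteq\Sigma^2$ of admissible pairs, and a symmetric relation $\sim$ on $\Sigma$. A word is *legal* if all its pairs of consecutive letters are admissible. A *move* turns one legal word into another by replacing a single letter $\alpha$ with a letter $\beta\sim\alpha$.

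**Lemma 12.** Fix a word system. Let $n\ge1$, $k\ge0$, and $L=2^{n+1}$. There are disjunction-free ELPs $\Pi_w$ over a common full domain, one for each legal word $w$ of length $L$, with the following properties.

(a) All $\Pi_w$ are uniformly CWV-equivalent.

(b) If moves lead from $w$ to $w'$, then there is an elementary CWV-derivation from $\Pi_w$ to $\Pi_{w'}$.

(c) Each variant $\Pi'$ determines a legal word $w(\Pi')$, with $w(\Pi_w)=w$. If two variants differ by a step of width at most $k$, then their words are at most $L$ moves apart.

(d) If $w$ has the same letter at all but $p$ positions, then $\Pi_w$ can be computed from this description of $w$ in time polynomial in $n$, $k$, and $p$.

*Proof.* **The formula.** An *item* is a pair $(i,\alpha)$ with $0\le i<L$ and $\alpha\in\Sigma$. The items $(i,\alpha)$ and $(i,\beta)$ *conflict* if $\alpha\ne\beta$ and $\alpha\not\sim\beta$. The items $(i,\alpha)$ and $(i+1,\beta)$ conflict if $\alpha\beta\notin\Gamma$. Put $m=2k+2$. The formula $F$ has variables $x(i,\alpha,t)$ for $1\le t\le m$, and three kinds of clauses:

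- *choice:* $\bigvee_{\alpha\in\Sigma}x(i,\alpha,1)$, for each $i$;
- *delay:* $\bar x(i,\alpha,t)\vee x(i,\alpha,t+1)$, for each item and each $t<m$;
- *conflict:* $\bar x(i,\alpha,m)\vee\bar x(i',\beta,m)$, for each pair of conflicting items.

For a legal word $w$, let $\tau_w$ be the total assignment that makes $x(i,\alpha,t)$ true iff $w_i=\alpha$. Viewed as a set of literals, it is a solution.

**The layout.** Besides $d$ and $f$, the set $\mathcal A$ contains, for each $j\in\{0,1\}$:

- a *register* $Z_j=\{z_{j,h}^0,\,z_{j,h}^1\mid 0\le h<n\}$;
- *control atoms* $e(j,\alpha,t)$ and $e'(j,\alpha,t)$, for $\alpha\in\Sigma$ and $1\le t\le m$.

Let $E(j,\alpha,t)=\{e(j,\alpha,t),e'(j,\alpha,t)\}$, and let $E_m$ be the set of all control atoms with last index $m$. Write a position as $i=2u+j$, where $u$ has bits $u_0,\dots,u_{n-1}$, and put $\mathit{code}(i)=\{z_{j,h}^{u_h}\mid 0\le h<n\}$. For $x=x(i,\alpha,t)$, define
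$$J_x=\{d\}\cup\mathit{code}(i)\cup E(j,\alpha,t),$$
$$Y_x=\begin{cases}J_x\cup E(j,\alpha,t+1)&\text{if }t<m,\\ J_x\cup Z_{1-j}\cup E_m&\text{if }t=m,\end{cases}\qquad\qquad Y_{\bar x}=J_x\cup(\mathcal A\setminus Y_x).$$
The core of a clause is the union of the cores of its variables. The guards are the sets
$$\{d\}\cup\mathit{code}(i)\cup\{e(j,\alpha,t),\,e(j,\alpha,t')\}$$
for each item $(i,\alpha)$ and all distinct odd $t,t'<m$.

We check (L1). A variable core contains one pair of control atoms, and a clause core contains at least two. The control atoms of one clause core never form a proper subset of those of another. Cores with the same control atoms have the same size, and they differ in their codes. A guard has no primed atom, so it contains no variable or clause core. It is contained in none either, because $|t-t'|\ge2$. Finally, all guards have the same size.

We check (L2). A clause core has at most one code in each register, so the variable cores inside it are exactly those of its variables. Let $x$ be one of them. The nonempty set $J_c\setminus J_x$ is disjoint from $Y_x$ if $x$ occurs positively in $c$, that is, in a choice clause or as the second literal of a delay clause. It is contained in $Y_x$ if $x$ occurs negatively, that is, as the first literal of a delay clause or in a conflict clause. This gives (L2).

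For a fixed item $(i,\alpha)$, the $k+1$ positive literals $x(i,\alpha,t)$ with odd $t<m$ are pairwise separated. Indeed, their sets $Y_x$ pairwise intersect in $\{d\}\cup\mathit{code}(i)$, so the corresponding guards have the required property.

Each $\Pi_w$ will be a program for $\tau_w$, and all of them will share the same rules 1–5. Then (a) follows from Lemma 10(e).

**Proof of (b).** Let $r_\lambda$ be a rule of form 6 that selects $s_\lambda$ alone. Starting from $\Pi_w$, insert the rules $r_\lambda$ for $\lambda\in\tau_w$ one at a time, and then delete all other rules of form 6 one at a time. Every program along the way is a program for $\tau_w$.

Suppose that two total satisfying assignments differ in one variable. Their common literals form a solution, since no clause contains complementary literals. So we can pass from one to the other by deleting a rule $r_\lambda$ and then inserting $r_{\bar\lambda}$.

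To simulate a move from $\alpha$ to $\beta$ at position $i$, first make $x(i,\beta,m),\dots,x(i,\beta,1)$ true, in this order. Then make $x(i,\alpha,1),\dots,x(i,\alpha,m)$ false, in this order. The items of the two words together are conflict-free, so all intermediate assignments satisfy $F$. After the last move, reverse the first phase to arrive at $\Pi_{w'}$.

**Proof of (c).** Call an item $(i,\alpha)$ *chosen* in a variant $\Pi'$ if $x(i,\alpha,1)\in\tau(\Pi')$, and *reserved* if $x(i,\alpha,m)\in\tau(\Pi')$. By Theorem 11(a):

- every position has a chosen item;
- $x(i,\alpha,t)\in\tau(\Pi')$ implies $x(i,\alpha,t')\in\tau(\Pi')$ for all $t'\ge t$, so chosen items are reserved;
- no two reserved items conflict.

Let $w(\Pi')$ have at each position the first chosen letter, in some fixed order of $\Sigma$. This word is legal, and $w(\Pi_w)=w$.

Now let two variants differ by a step of width at most $k$. Name them $\Pi'$ and $\Pi''$ so that $\Pi''$ has at most $k$ rules that are not in $\Pi'$. If an item is chosen in $\Pi''$, then all its $k+1$ separated literals are in $\tau(\Pi'')$. By Theorem 11(b), one of them is in $\tau(\Pi')$, so the item is reserved in $\Pi'$. Thus all items of both $w(\Pi')$ and $w(\Pi'')$ are reserved in $\Pi'$, and no two of them conflict. Changing the differing letters one at a time is therefore a sequence of at most $L$ moves.

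**Proof of (d).** Rules 1–3 have polynomial size. All rules below include the tests $\mathbf{not}\,f$ and $\mathbf Mf$, so they never apply in outer situations. We call a conjunction of conditions on bits a *cube*. The complement of a nonempty list of $q$ bit strings of length $l$ is a union of at most $ql$ cubes, one for each shortest prefix that no string in the list has.

Let $C=\mathcal A\setminus(Z_0\cup Z_1)$, and call $(K\cap C,Y\cap C)$ the *pattern* of a situation $(K,Y,P)$. The listed situations have $O(m^2)$ patterns. The pattern of a listed situation $(J,Y,\mathcal A)$ determines the kind of the core $J$ and which member of $\mathcal V(J)$ the set $Y$ is. For each register, it also determines whether $J\cap Z_j$ is empty or a code, and whether $Y\cap Z_j$ equals $J\cap Z_j$ or $Z_j$.

The codes are unrestricted, except in the core of a conflict between items $(2u,\alpha)$ and $(2u'+1,\beta)$. There the condition is
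$$(u=u'\text{ and }\alpha\beta\notin\Gamma)\quad\text{or}\quad(u=u'+1\text{ and }\beta\alpha\notin\Gamma).$$
Equality is a bitwise condition. The equation $u=u'+1$ says that $u'$ is not all ones, and that each $u_h$ is the exclusive or of $u'_h$ and the conjunction of the lower bits of $u'$. Both have CNFs of polynomial size without auxiliary variables, and so does their disjunction. Hence, for each pattern, the permitted register contents are described by a CNF of polynomial size over the membership conditions.

As rules 4 we take:

- for each atom $a$, a constraint with the test $\neg\mathbf Ma$;
- constraints for the cubes that cover all patterns of no listed situation;
- for each remaining pattern and each clause of its CNF, a constraint whose tests state the pattern and the negation of the clause.

As rules 5 we take one rule for each permanent pattern, with a control atom of the core as its head. For rules 6, fix the pattern of a situation $s_\lambda$. The codes for which the literal with this pattern belongs to $\tau_w$ form a list of at most $p$ strings, or the complement of such a list. They are therefore a union of polynomially many cubes. We take one rule for each pattern and cube, again with a control atom of the core as its head. ∎

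We can now prove that bounded rewriting is incomplete.

**Theorem 13.** Let $W\in\{\mathrm{WV},\mathrm{CWV}\}$ and $k\ge0$.

1. There are two disjunction-free ELPs of size polynomial in $k$, over the same domain, that are uniformly CWV- and WV-equivalent but are joined by no $W$-derivation of width at most $k$.
2. For every $n\ge1$, there is an ELP of size polynomial in $n$ and $k$ that is uniformly CWV- and WV-equivalent to at least $2^{2^n}$ programs over its domain, no two of which are joined by a $W$-derivation of width at most $k$.

*Proof.* Apply Lemma 12 with $\Sigma=\{0,1\}$, $\Gamma=\Sigma^2$, and the empty relation $\sim$. Every word is legal, and there are no moves. By part (c), the word $w(\cdot)$ is constant along every derivation of width at most $k$. So no two of the $2^L$ programs $\Pi_w$ are joined by such a derivation. By part (d), the programs of the two constant words have polynomial size. This proves statement 2, and the case $n=1$ gives statement 1. ∎

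Hence no sound set of transformations of bounded width is complete for uniform equivalence of ELPs, whatever its side conditions. Nor can such transformations bring all uniformly equivalent programs into a common normal form, since derivations can be reversed.

## 4 Complexity of ELP Rewriting

Since bounded rewriting is incomplete, one would like to know when it succeeds. For ASP, Proposition 6 shows that this is the same problem as uniform equivalence. For ELPs, uniform CWV-equivalence is in $\Pi^P_3$ (Faber et al. 2019b), but derivability is provably harder.

**Theorem 14.** Fix $k\ge0$ and $W\in\{\mathrm{WV},\mathrm{CWV}\}$. Deciding whether two ELPs over the same domain are joined by a $W$-derivation of width at most $k$ within this domain is EXPSPACE-complete.

Moreover, for disjunction-free programs that are promised to be uniformly CWV-equivalent, it is EXPSPACE-hard to distinguish the following two cases:

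1. there is an elementary CWV-derivation between them;
2. there is no $W$-derivation of width at most $k$ between them, even over larger domains.

*Proof.* **Upper Bound.** An atom can occur in a rule in the head and in seven forms in the body. So there are at most $2^{8|\mathcal A|}$ rules over the domain, and every program has at most exponential size. Uniform $W$-equivalence of two such programs can be checked in time $2^{O(|\mathcal A|)}$ by enumerating fact sets, guesses, and interpretations. We guess a derivation one program at a time, storing only the current program and its successor. Membership in EXPSPACE follows from the theorem of Savitch (1970).

**Lower Bound.** Fix a deterministic one-tape Turing machine for an EXPSPACE-complete language that stays within the first $2^n$ cells, where $n\geq 1$ is polynomial in the input length. We may assume that the head moves in every step. We may also assume that the machine accepts by halting in a special state on the first cell of a blank tape.

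Put $L=2^{n+1}$. Consider the undirected graph whose vertices are the configurations on $L-2$ cells and whose edges are the steps of the machine. Every configuration has at most one successor. So the component of the accepting configuration is a tree, consisting of exactly the configurations that lead to acceptance.

We turn this graph into a word system. The alphabet contains end markers $\triangleright$ and $\triangleleft$, a left letter $\sigma^{\mathrm l}$ and a right letter $\sigma^{\mathrm r}$ for each tape symbol $\sigma$, and a head letter $(q,\sigma)$ for each state $q$ and symbol $\sigma$. A configuration is written as $\triangleright$, a string of left letters, a head letter, a string of right letters, and $\triangleleft$.

A step to the right rewrites a factor $(q,\sigma)\,\theta^{\mathrm r}$ into $\pi^{\mathrm l}\,(q',\theta)$, where $\pi$ is the symbol written. For each such rewriting $\rho$, we add two new letters $\rho_1,\rho_2$ and divide the step into four parts:
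$$(q,\sigma)\,\theta^{\mathrm r}\ \to\ \rho_1\,\theta^{\mathrm r}\ \to\ \rho_1\,\rho_2\ \to\ \pi^{\mathrm l}\,\rho_2\ \to\ \pi^{\mathrm l}\,(q',\theta).$$
Steps to the left are treated as mirror images, with their own new letters. The relation $\sim$ relates exactly the letters exchanged in these sequences. The set $\Gamma$ consists of the pairs of consecutive letters in words of the form
$$\triangleright\,u\,z\,v\,\triangleleft,$$
where $u$ is a string of left letters, $v$ is a string of right letters, and $z$ is a head letter or one of the three middle factors of a sequence.

Reading a legal word from left to right shows that, if it starts with $\triangleright$ and ends with $\triangleleft$, it has this form. The end markers never change. Every move, read in one of its two directions, replaces some $\rho_1$ or $\rho_2$ by one of the original letters. For a step to the right, the only such replacements besides the displayed ones produce one of the factors
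$$\pi^{\mathrm l}\,\theta^{\mathrm r},\qquad (q,\sigma)\,\rho_2,\qquad \rho_1\,(q',\theta).$$
None of these is admissible, and the same holds for steps to the left. So the legal words of length $L$ with both end markers, together with their moves, form the configuration graph with each edge subdivided into four.

Let $w$ encode the initial configuration and $w'$ the accepting one. Both have the blank right letter at all but polynomially many positions. By Lemma 12(a) and (d), $\Pi_w$ and $\Pi_{w'}$ are uniformly CWV-equivalent and computable in polynomial time.

If the machine accepts, Lemma 12(b) provides an elementary CWV-derivation. It has width 0 and is also a WV-derivation. Conversely, by Lemma 12(c), any $W$-derivation of width at most $k$, over any domains, yields a sequence of moves from $w$ to $w'$. In that case the machine accepts. ∎

The same construction gives unconditional bounds on derivations that do exist.

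**Theorem 15.** For all $n\ge1$ and $k\ge0$, there are two disjunction-free ELPs of size polynomial in $n$ and $k$ with the following properties. They are joined by an elementary CWV-derivation. However, every WV- or CWV-derivation of width at most $k$ between them has at least $2^{2^n-O(n)}$ steps, and contains a program whose encoding has at least $2^n-O(n)$ bits.

*Proof.* Take a machine that, on input $1^n$, marks off $2^n$ cells, counts through all their values in binary, erases the tape, and accepts. It uses $2^{n+O(1)}$ cells and at least $2^{2^n}$ steps. Apply the preceding construction, with word length $L=2^{n+O(1)}$. An elementary derivation exists because the machine accepts.

The component of the accepting configuration is a tree, so $w$ and $w'$ are at least $2^{2^n}$ moves apart. By Lemma 12(c), a step of width at most $k$ changes the distance from $w(\cdot)$ to $w'$ by at most $L$. The derivation therefore contains at least $2^{2^n}/L$ programs with pairwise distinct words. This bounds its length. These programs also have pairwise distinct encodings, which gives the bound on size. ∎

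## 5 Conclusions

For ordinary logic programs, uniform equivalence coincides with derivability by single-rule changes. For ground ELPs with nested negation under the Shen–Eiter semantics, the two are far apart. There is no characterization by preferred models, no bound on the width of steps makes rewriting complete, and derivability within a given domain is EXPSPACE-complete. These results give a precise and unconditional form to the suspicion of Faber et al. (2019b), for both of their equivalence notions.

The exclusion of projection is essential. Suppose that a new atom $h$ may be kept out of the input facts and erased from the world views. Given uniformly equivalent programs $\Pi_1,\Pi_2$ over the same domain, one can add $\neg h$ to the bodies of $\Pi_1$ one rule at a time, insert the rules of $\Pi_2$ with $h$ added to their bodies, insert the fact $h$, and then clean up. All these steps have width at most 1, but the step that inserts $h$ relies on the entire equivalence. Our results show that a complete optimizer must use some device of this kind, leave the equivalence class, or replace unboundedly many rules at once.

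Several questions remain open. Our guards use world views in which one answer set contains another, and our programs obtain these through double negation. It would be interesting to know whether the lower bounds survive without it. We also do not know whether the EXPSPACE upper bound extends to derivations with arbitrarily many new atoms. Finally, it would be useful to identify natural classes of ELPs, and other epistemic semantics, for which bounded rewriting is complete.
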